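# Sharp Convergence Rates of Normalized Polynomial Guiding Vector Fields on Unbounded Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle moving at constant speed follows the normalized version of a guiding vector field. We determine how fast the normalized 3D field studied by Yao and Cao can converge to a connected unbounded path, when the gains are constant and the path is given as the transversal intersection of two polynomial surfaces. In this setting their exponential convergence theorem covers only straight lines. The answer depends on an integer $m$, the order of the path at infinity, which has the same parity as its degree. Almost every trajectory that converges faster than all powers of time has error $\exp(-(\kappa+o(1))t^{q/m})$, where $\kappa>0$, $q$ is odd and $1\le q\le m$. Each such $q$ is realized by polynomials that give convergence from almost every initial point. Hence exponential convergence from a set of positive measure is attainable if and only if the degree is odd, and the best rate is then the geometric mean of the gains. We also find the best exponent for polynomial graphs in $\mathbb R^n$. For $n\ge4$ it is less than one unless the path is straight.

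## 1 Introduction

In vector-field path following, the desired path is written as the common zero set of some functions, and their gradients are combined into a field whose integral curves approach the path and travel along it. Gonçalves et al. [2] developed such fields in $n$ dimensions, and Kapitanyuk et al. [3] analyzed the planar case. Yao and Cao [1] treat the 3D field, with particular attention to unbounded paths. They prove local exponential convergence when the gradients are bounded near the path and their cross product is bounded away from zero. They note that the conclusion carries over to the normalized field under the same hypotheses.

Later work obtains global results by changing the setting. A virtual coordinate removes the singular points in [4]. Xiao et al. [5] modify that field to obtain global exponential convergence at a prescribed speed, for regular parametrizations with bounded first and second derivatives. Boumal et al. [6] characterize the minimizer sets of smooth functions satisfying a global Polyak–Łojasiewicz inequality, which gives exponential convergence of the gradient flow with no limit on speed. These are not bounds on what the field of [1] can achieve at constant speed, and we know of no such bound that holds for all polynomial choices of the surfaces. Closest in spirit is the globally stable polynomial system with no polynomial Lyapunov function in [7].

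In this paper, we find the exact limit for polynomial surfaces. Firstly, we show that bounded gradients force an unbounded path to be straight. Secondly, we compute the decay law for every polynomial description and show that its exponent obeys a parity rule. For example, no polynomials and no constant gains give exponential convergence to a parabola from a set of positive measure, although this is possible for the twisted cubic. Thirdly, we show that in 3D every positive exponent allowed by the rule occurs.

Compared with [1], the results have the following features: 1) *The rates are exact and no gradient bound is assumed.* 2) *The lower bounds hold for polynomials of every degree and for all constant gains.* 3) *The matching 3D designs converge almost globally.* 4) *Exponential convergence to curved polynomial graphs does not extend to higher dimensions.*

Section 2 formulates the problem. Section 3 proves the lower bounds, and Section 4 gives the matching design. Section 5 treats higher dimensions, Section 6 contains examples, and Section 7 concludes.

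## 2 Problem Formulation

Write $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$ and $\hat v=v/\|v\|$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants, and $f\sim g$ means $f/g\to1$. A *null* set has Lebesgue measure zero. The letters $a,b,C$ denote positive constants that may change. Our main case is $n=3$, but Sections 2 and 3 apply in $\mathbb R^n$, $n\ge3$, unless stated otherwise.

For $e=(\phi_1,\dots,\phi_{n-1})^\top$, let $N=(\nabla\phi_1,\dots,\nabla\phi_{n-1})$, and let $\tau$ be the cross product of the columns of $N$. Thus $N^\top\tau=0$ and $\|\tau\|^2=\det N^\top N$.

**Definition 1.** Let $\mathcal P\subset\mathbb R^n$ be connected and unbounded. A *description* of $\mathcal P$ is a polynomial map $e$ such that $\mathcal P=e^{-1}(0)$ and $\tau\ne0$ on $\mathcal P$.

We assume throughout that $\mathcal P$ has a description. It is then a properly embedded line, and $\tau$ orients it from an *incoming* end to an *outgoing* end. Its *degree* is that of its complex Zariski closure. Put $\delta(\xi)=\operatorname{dist}(\xi,\mathcal P)$.

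Given constant gains $K=\operatorname{diag}(k_1,\dots,k_{n-1})>0$, let $V=\frac12e^\top Ke$. The guiding vector field is
$$\chi=\tau-NKe=\tau-\nabla V .$$
Its two terms are orthogonal, and $NKe=0$ with $e\neq0$ forces $\tau=0$. So the singular set $\mathcal C=\{\chi=0\}$ consists of the critical points of $V$ off $\mathcal P$. We study the unit-speed system
$$\dot\xi=\hat\chi(\xi),\qquad\text{along which}\quad \dot V=-\|\nabla V\|^2/\|\chi\| . \tag{1}$$

The standing assumptions of [1] are the following. Our lower bounds do not need them, and the designs of Section 4 satisfy them.

**Assumption 1.** $\operatorname{dist}(\mathcal P,\mathcal C)>0$.

**Assumption 2.** $\inf\{\|e(\xi)\|:\delta(\xi)\ge\kappa\}>0$ for every $\kappa>0$.

**Assumption 3.** $\inf\{\|\nabla V(\xi)\|:\operatorname{dist}(\xi,\mathcal P\cup\mathcal C)\ge\kappa\}>0$ for every $\kappa>0$.

Besides semialgebraic choice and curve selection, we use two standard facts [8, 9].

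**(F1)** If $f,g$ are continuous semialgebraic functions on a closed semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^a\le C\langle\xi\rangle^b|f|$. In particular, if $f>0$, then $f$ and $1/f$ are polynomially bounded.

**(F2)** A semialgebraic function $f(x)$ of one variable is, for large $x$, a convergent Puiseux series in $1/x$. Unless it is eventually zero, it is asymptotic to a multiple of a power of $x$, and $xf'/f$ has a finite limit. If $f$ is bounded, then $f'$ tends to zero and is integrable at infinity.

**Definition 2.** A trajectory of (1) is *rapid* if it exists for all $t\ge0$ and $\delta(\xi(t))=O(t^{-a})$ for every $a$. The set of initial points of rapid trajectories is denoted by $\mathcal R$.

Since $\|\xi(t)\|\le\|\xi(0)\|+t$, (F1) shows that replacing $\delta$ by $\|e\|$ gives the same notion. Every exponentially convergent trajectory is rapid. The problem is to find which decay laws rapid trajectories can have as the description varies.

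## 3 Analysis of the Normalized Vector Field

### 3.1 Bounded Gradients

Theorem 2 of [1] assumes that $N$ is bounded on $\mathcal E_\alpha=\{\|e\|\le\alpha\}$ for some $\alpha>0$. The following form of Hörmander's observation on complete polynomials [10] shows how restrictive this is.

**Proposition 1.** *If a description has $N$ bounded on some $\mathcal E_\alpha$, then $\mathcal P$ is a straight line.*

**Proof.** If $\|N\|\le b$ on $\mathcal E_\alpha$, then $\mathcal E_\alpha$ contains the ball of radius $\alpha/b$ about each point of $\mathcal P$. All norms on polynomials of bounded degree are equivalent, so all derivatives of the $\phi_i$ are bounded on $\mathcal P$.

Choose linear coordinates $(y,z)$ in which $y$ is a basis of the linear forms bounded on $\mathcal P$. There is at least one $z$-coordinate. We claim that a polynomial $f$ that is bounded on $\mathcal P$, together with all its derivatives, does not depend on $z$. By induction on the degree, its first derivatives do not. Hence $f=f_0(y)+\ell(z)$ with $\ell$ linear. Then $\ell$ is bounded on $\mathcal P$, so $\ell=0$. Thus the connected curve $\mathcal P$ is invariant under translation in $z$, and is a line. ∎

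### 3.2 The Path at Infinity

On $\mathcal P$, define
$$A=K^{1/2}N^\top NK^{1/2}/\|\tau\|,\qquad \lambda=\lambda_{\min}(A).$$
The eigenvalues of $A$ are the local contraction rates of the error per unit length.

**Lemma 1.**

*(a) There are an integer $m\ge1$, depending only on $\mathcal P$, and a real rational function $u$ on $\mathcal P$ such that, outside a compact arc, $\mathcal P$ is parametrized by a convergent Laurent series*
$$g(u)=u^{-m}(v+O(u)),\qquad v\ne0,\quad 0<|u|<u_0 .$$
*Moreover, $m\equiv\deg\mathcal P\pmod2$.*

*(b) For every description, $\|\tau(g(u))\|\sim C|u|^i$ for an integer $i\equiv m+1\pmod 2$.*

*(c) For every description there are an odd integer $q$, independent of the gains, and $c>0$ such that, with $\beta=q/m$,*
$$\lambda\asymp\langle\xi\rangle^{\beta-1}\ \text{ on }\mathcal P,\qquad \lambda\sim c\|\xi\|^{\beta-1}\ \text{ on the outgoing end}.$$

*(d) If $n=3$, then $\beta\le1$, and $c\le\sqrt{k_1k_2}$ when $\beta=1$.*

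**Proof.** (a) Since $\mathcal P$ is a connected analytic curve, its Zariski closure $X$ is irreducible. The real points of $X$ are exactly $\mathcal P$, and $X$ is smooth there because $\tau\ne0$. The real points of the smooth projective model of $X$ form a compact one-manifold, consisting of $\mathcal P$ and finitely many points at infinity. As $\mathcal P$ is a line, this manifold is a circle with exactly one point at infinity.

Let $u$ have a simple zero at that point, and let $m$ be the largest pole order of a coordinate there. The degree of $X$ is the total pole order of a generic real linear form. The real point contributes $m$, and the other points at infinity occur in conjugate pairs.

(b) We have $\tau(g(u))=h(u)g'(u)$ with $h$ real and meromorphic. An orientation of a punctured circle extends over the puncture, so $h$ has the same sign on both sides of $0$. Its order is therefore even, while $g'$ has order $-m-1$.

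(c) We have $1/\lambda\asymp\|\tau\|\operatorname{tr}\big((N^\top N)^{-1}\big)$. The trace is meromorphic in $u$ and positive on both sides of $0$, so its order is even. Thus $\lambda\asymp|u|^j$ with $j\equiv m+1\pmod 2$. Put $q=m-j$. The constant $c$ exists by (F2).

(d) For $n=3$, $\det A=k_1k_2$, so $\lambda\le\sqrt{k_1k_2}$. ∎

We call $m$ the *order of $\mathcal P$ at infinity*, and $\beta$ and $c$ the *exponent* and *coefficient* of the description. Note that $\beta\ne0$. The order $m$ is even exactly when both ends run off in the same direction. For the graph of a polynomial map of one variable, $m$ is the degree of the path.

For a positive function $w$, let $V_w$ and $\chi_w$ denote the objects built from $we$.

**Lemma 2.** *For every description there are a tube $\mathcal U=\{\delta<\eta\langle\xi\rangle^{-a}\}$, $\eta>0$, and a constant $c_0>0$ such that the following hold at each $\xi\in\mathcal U$ with nearest point $p\in\mathcal P$.*

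*(a) Both $\tau(\xi)$ and $\chi(\xi)$ are within $\frac12\|\tau(p)\|$ of $\tau(p)$, and $\|\hat\chi(\xi)-\hat\tau(p)\|\le C\langle\xi\rangle^b\delta$.*

*(b) $C^{-1}\langle\xi\rangle^{-b}\delta\le\|e\|\le C\langle\xi\rangle^b\delta$.*

*(c) $\|\nabla V\|^2/\|\chi\|\ge c_0\langle\xi\rangle^{\beta-1}V$ and $\|\nabla V\|\ge4V$.*

*(d) If $n=3$ and $w>0$ is smooth with $\|\nabla\log w(\xi)\|\le1$, then $\|\nabla V_w\|^2/\|\chi_w\|\ge\frac{c_0}{6}\langle\xi\rangle^{\beta-1}V_w$.*

*In addition, $\{\langle\xi\rangle^{2l}V\le\epsilon\}\subset\mathcal U$ for some $l,\epsilon>0$.*

**Proof.** Let $\sigma$ be the least singular value of $\tilde N=NK^{1/2}$, so that $\sigma^2=\lambda\|\tau\|$ on $\mathcal P$. By (F1), $1/\sigma$ and $1/\|\tau\|$ are polynomially bounded on $\mathcal P$. When $\delta\le1$, a fixed polynomial varies by at most $C\langle\xi\rangle^b\delta$ on the segment from $p$ to $\xi$. For $a$ large and $\eta$ small, this gives (a), and also $\|\tilde N-\tilde N(p)\|\le\sigma(p)/2$ on the segment.

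Since $\xi-p\perp\tau(p)$, we obtain $\|K^{1/2}e(\xi)\|\ge\sigma(p)\delta/2$, which gives (b). We also obtain $\|\nabla V\|^2\ge\sigma(p)^2V/2$. With Lemma 1(c) this gives (c), once $\mathcal U$ is thin enough that $V\le\sigma(p)^2/32$.

For (d), put $\omega=\nabla\log w$. Then
$$\nabla V_w=w^2(\nabla V+2V\omega),\qquad \chi_w=w^2\big(\chi+\omega\times(\phi_1\nabla\phi_2-\phi_2\nabla\phi_1)-2V\omega\big).$$
Shrink $\mathcal U$, independently of $w$, so that the terms added to $\chi$ have total norm at most $\|\chi\|/2$. Now (d) follows from (c). The last assertion is (F1) applied to $V$ and $\delta$. ∎

### 3.3 Convergence Results

**Theorem 1.** *Consider a description with exponent $\beta$ and coefficient $c$. If $\beta<0$, then $\mathcal R$ is null. If $\beta>0$, then $\mathcal R$ is an open neighborhood of $\mathcal P$, and for almost every initial point in $\mathcal R$,*
$$\log\delta(\xi(t))\sim\log\|e(\xi(t))\|\sim-\frac c\beta\,t^\beta\qquad(t\to\infty). \tag{2}$$

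**Proof.** *Step 1: a neighborhood of rapid trajectories.* Suppose $\beta>0$ and put $\beta_0=\min\{\beta,1\}$. With $l,\epsilon$ from Lemma 2, choose $\rho\ge1$ such that $c_0\rho^{\beta_0}\ge2l$. Set
$$W=(\rho^2+\|\xi\|^2)^lV,\qquad\Omega=\{W<\epsilon\}.$$
The closure of $\Omega$ lies in $\mathcal U$, where $\chi\ne0$ and
$$\dot W\le\big(2l(\rho^2+\|\xi\|^2)^{-1/2}-c_0\langle\xi\rangle^{\beta-1}\big)W\le0 .$$
Trajectories starting in $\Omega$ therefore exist for all $t\ge0$ and satisfy $\dot V\le-c_0(\langle\xi(0)\rangle+t)^{\beta_0-1}V$. Hence they are rapid. Conversely, every rapid trajectory enters $\Omega$. So $\mathcal R$ is open and contains $\mathcal P$.

*Step 2: rapid trajectories follow the outgoing end.* Now let $\beta$ have either sign. Take a rapid trajectory with nearest points $p(t)$. It eventually lies in $\mathcal U$, and $\dot\xi-\hat\tau(p(t))\to0$ by Lemma 2(a).

By Lemma 1(a), when $t$ and $\|\xi\|$ are large, the derivative of $\|\xi\|$ is at least $1/2$ if $p(t)$ is on the outgoing end, and at most $-1/2$ otherwise. If the first case occurs once, it persists by continuity. If it never occurs, the trajectory is bounded. Its limit set is then a nonempty compact invariant subset of $\mathcal P$, which is impossible.

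Rotate coordinates so that the outgoing direction is the positive first axis, and write $\xi=(x,y)$. The outgoing end is a graph $p(x)=(x,\gamma(x))$ with $\gamma'\to0$. Along the trajectory, $\dot x\to1$ and eventually
$$\delta\le\|y-\gamma(x)\|\le2\delta. \tag{3}$$

*Step 3: a normal form.* Subscript $1$ on a vector denotes its first entry. For large $x$, diagonalize
$$S(x)=\big(K^{1/2}N^\top NK^{1/2}/\tau_1\big)(p(x))=Q(x)\Lambda(x)Q(x)^\top,$$
with $Q$ orthogonal and semialgebraic, and with the least eigenvalue $\mu$ in the first position of $\Lambda$. Then $\mu\sim cx^{\beta-1}$, and $Q'$ is integrable by (F2).

The matrix $J(x)=K^{1/2}\partial_ye(p(x))$ is invertible, since $\det\partial_ye=\pm\tau_1$. Put
$$z=Q^\top J\,(y-\gamma(x)).$$
Where $\chi_1>0$, orbits solve an equation $dz/dx=F(x,z)$ with $F(x,0)=0$. We have $K^{1/2}e=Qz+O(\|z\|^2)$ and
$$\frac{d}{dx}(K^{1/2}e)=-\frac{K^{1/2}N^\top NK^{1/2}}{\chi_1}\,K^{1/2}e .$$
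Comparing linear terms gives $\partial_zF(x,0)=-\Lambda-Q^\top Q'$.

The functions $\gamma$, $J$, $J^{-1}$ and $1/\tau_1(p(x))$ are polynomially bounded. So on some region $\|z\|\le x^{-L}$ we have $\chi_1\ge\tau_1(p(x))/2$, and $\partial_z^2F$ is polynomially bounded there. Increase $L$ so that $\|\partial_z^2F\|\le x^{L-2}$ for large $x$. On this region,
$$z'=-\Lambda z+f(x,z),\quad f(x,0)=0,\quad\|\partial_zf\|\le\varepsilon(x):=\|Q'\|+x^{-2}. \tag{4}$$
By Step 2, every rapid trajectory eventually stays in the region.

*Step 4: asymptotic integration.* We adapt the method of Levinson [11]. Fix a large integer $x_0$ with $\int_{x_0}^\infty\varepsilon\le1/4$, and let $E(x)=\exp\int_{x_0}^x\mu$. For two solutions $z,\tilde z$ that stay in the region on $[x_0,\infty)$, put $\Delta=E\,(z-\tilde z)$. By (4),
$$\|\Delta'+(\Lambda-\mu I)\Delta\|\le\varepsilon\|\Delta\| .$$
The diagonal matrix $\Lambda-\mu I$ is nonnegative, so $\|\Delta(x)\|\le\exp(1/4)\|\Delta(x_0)\|$. Its first entry is zero, so $\Delta_1$ has a limit and
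$$|\Delta_1(\infty)-\Delta_1(x_0)|\le\tfrac12\|\Delta(x_0)\|. \tag{5}$$
Taking $\tilde z=0$ shows that $E\|z\|$ is bounded and that $\ell(z)=\lim Ez_1$ exists.

If $\ell(z)=\ell(\tilde z)=0$, then (5) gives $|\Delta_1(x_0)|\le\frac12\|\Delta(x_0)\|$. The values at $x_0$ of all solutions with $\ell=0$ thus lie on a Lipschitz graph of dimension $n-2$. The orbits of (1) through them form a null set in $\mathbb R^n$, and so does the union of these sets over all integers $x_0$.

Every other rapid trajectory has $\ell\ne0$, and hence $\|z\|\asymp1/E$. If $\beta<0$, then $E$ is bounded, which contradicts $z\to0$. If $\beta>0$, then $\log\|z\|\sim-cx^\beta/\beta$. By (3) and Lemma 2(b), the quantities $\|z\|$, $\delta$ and $\|e\|$ differ by polynomially bounded factors. Since $x\sim t$, (2) follows. ∎

Theorem 1 and Lemma 1 give the lower bounds.

**Corollary 1.** *Let $n=3$, and fix any description and constant gains.*

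*(a) For $\kappa>\sqrt{k_1k_2}$, the initial points with $\delta(\xi(t))=O(\exp(-\kappa t))$ form a null set.*

*(b) If $\deg\mathcal P$ is even, then for some $\kappa>0$ the initial points with $\delta(\xi(t))=O(\exp(-\kappa t^{1-1/m}))$ form a null set. In particular, exponential convergence occurs only from a null set.*

*The same holds with $\|e\|$ in place of $\delta$.*

### 3.4 Perturbation

The parity rule also limits input-to-state stability. The next result applies to every description of a 3D path of even degree, and rules out a linear gain from disturbance to distance.

**Proposition 2.** *Suppose $\beta<1$. For every $G>0$ there are arbitrarily small disturbances $d$ for which a solution of $\dot\xi=\hat\chi(\xi)+d(t)$ starts on $\mathcal P$ and reaches a distance greater than $G\sup\|d\|$.*

**Proof.** Let $p(s)$ parametrize the outgoing end by arc length, with tangent $T$. Choose unit singular vectors $\nu\perp T$ and $\zeta$ with $\tilde N^\top\nu=\sigma\zeta$ and $A\zeta=\lambda\zeta$, depending semialgebraically on the point. Put $r=\nu'-D\hat\chi\,\nu$.

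Differentiate $\tilde N^\top\hat\chi=-\tilde N^\top\tilde NK^{1/2}e/\|\chi\|$ in the direction $\nu$ at $p(s)$. By symmetry of the Hessians of the $\phi_i$,
$$(\tilde N')^\top\nu+\tilde N^\top D\hat\chi\,\nu=-\lambda\sigma\zeta,\qquad\text{so}\qquad\tilde N^\top r=(\sigma\zeta)'+\lambda\sigma\zeta .$$
Also $T^\top r=-(T')^\top\nu$, because $\|\hat\chi\|=1$. By (F2) and $\beta<1$,
$$\|r\|\le\|T'\|+|\sigma'/\sigma|+\|\zeta'\|+\lambda\to0 .$$

On $[s_0,2s_0]$ put $h(s)=s/s_0-1$. The curve $p+\epsilon h\nu$ solves the perturbed system with $d=\epsilon(\nu/s_0+hr)+O(\epsilon^2)$. It starts on $\mathcal P$ and, for small $\epsilon$, ends at distance $\epsilon$. Take $s_0$ large and then $\epsilon$ small. ∎

## 4 Design of the Surfaces

In 3D, Lemma 1 lists all the restrictions on a positive exponent and its coefficient. To make the convergence almost global we use the following lemma, which is proved in the Appendix.

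**Lemma 3.** *Let $n=3$, and let $e$ be a description with tube $\mathcal U$. There is a positive polynomial $w$ such that:*

*(a) $\nabla\log w\to0$ at infinity;*

*(b) $V_w$ and $\|\nabla V_w\|$ tend to infinity as $\xi\to\infty$ outside $\mathcal U$;*

*(c) off $\mathcal P$, the function $V_w$ has finitely many critical points, all nondegenerate and none a local minimum.*

**Theorem 2.** *Let $\mathcal P\subset\mathbb R^3$ have a description, and fix $k_1,k_2>0$. Let $q$ be odd with $1\le q\le m$, and let $c>0$, with $c\le\sqrt{k_1k_2}$ if $q=m$. Then $\mathcal P$ has a description that satisfies Assumptions 1–3 and for which (2) holds, with $\beta=q/m$, from almost every initial point in $\mathbb R^3$.*

*If $q=m$, there are also $\alpha,C,\kappa>0$ such that $\|e(\xi(t))\|\le C\|e(\xi(0))\|\exp(-\kappa t)$ whenever $\xi(0)\in\mathcal E_\alpha$.*

**Proof.** *Step 1: the exponent.* Start with any description and replace $\phi_2$ by
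$$(\|\nabla\phi_1\|^2+\phi_2^2)\,\phi_2-(\nabla\phi_1^\top\nabla\phi_2)\,\phi_1 .$$
The zero set is unchanged, and the two gradients are now nonzero and orthogonal on $\mathcal P$. Thus $A=\operatorname{diag}(k_1\varrho,k_2/\varrho)$, where $\varrho=\|\nabla\phi_1\|^2/\|\tau\|$. By Lemma 1(b), $\varrho\sim C|u|^i$ with $i\equiv m+1\pmod2$. Hence $m-q-i=2j$ for an integer $j$.

Write $u^j=f_1/f_2$ with real polynomials. After multiplying both by a power of $\langle\xi\rangle^2$, we may assume that $|f_1|,|f_2|\to\infty$ along the ends of $\mathcal P$. Multiply $\phi_1$ by $a(1+f_1^2)$ and $\phi_2$ by $1+f_2^2$. This preserves orthogonality on $\mathcal P$ and multiplies $\varrho$ by a factor asymptotic to $au^{2j}$.

For a suitable $a>0$ we obtain $k_1\varrho\sim c\|\xi\|^{q/m-1}$. The product of the two eigenvalues is $k_1k_2$, so the restriction on $c$ gives $\lambda\sim c\|\xi\|^{q/m-1}$.

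*Step 2: the assumptions.* Replace $e$ by $we$, with $w$ from Lemma 3. On $\mathcal P$, both $N^\top N$ and $\tau$ are multiplied by $w^2$, so $A$, $\beta$ and $c$ are unchanged. Assumption 1 holds because $\mathcal C$ is finite. Since $\mathcal U\cap\{\delta\ge\kappa\}$ is bounded, Assumptions 2 and 3 follow from Lemma 3(b) and compactness.

*Step 3: bounded trajectories.* Apply LaSalle's theorem to $\chi_w$, which has the same orbits as its normalization. A bounded forward orbit has a compact connected invariant limit set in $\mathcal P\cup\mathcal C$. This set must be a single singular point.

Let $H$ be the Hessian of $V_w$ there and $B=D\chi_w$. Expanding $\nabla V_w^\top\chi_w=-\|\nabla V_w\|^2$ to second order gives
$$HB+B^\top H=-2H^2<0 .$$
By the inertia theorem [12], $B$ has no eigenvalue on the imaginary axis, and it has as many unstable eigenvalues as $H$ has negative ones. There is at least one. So bounded trajectories lie in finitely many stable manifolds of dimension at most two, which form a null set.

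*Step 4: unbounded trajectories.* These exist for all $t\ge0$, since the speed is one. By Lemma 3(a,b), there is $R\ge\|\xi(0)\|$ such that Lemma 2(d) applies at every point with $\|\xi\|\ge R$ and $V_w\le V_w(\xi(0))$. When $\|\xi\|$ first reaches $r>R$, it follows that
$$V_w\le V_w(\xi(0))\exp\Big(-\frac{c_0}6\int_R^r(1+s^2)^{(\beta-1)/2}\,ds\Big).$$
This decays faster than every power of $r$. The trajectory therefore enters the set $\Omega$ that the proof of Theorem 1 associates with $we$. So it is rapid, and Theorem 1 gives (2) almost everywhere.

Finally, let $\beta=1$. On a small sublevel set of $V_w$ we have $\dot V_w\le-2\kappa V_w$ for some $\kappa>0$. Outside a large ball this follows from Lemma 2(d) as above. Inside the ball it follows from compactness and the full rank of the gradients on $\mathcal P$. This proves the last assertion. ∎

**Corollary 2.** *For $n=3$ and any constant gains, some description gives exponential convergence of (1) from a set of positive measure if and only if $\deg\mathcal P$ is odd. In that case the best asymptotic rate is $\sqrt{k_1k_2}$. Otherwise the best exponent is $1-1/m$.*

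## 5 Higher Dimensions

Let $\mathcal P\subset\mathbb R^n$ be a graph $p(x)=(x,\gamma(x))$, where $p$ is a polynomial map of degree $m$. This class includes the lifts used in [4] of polynomially parametrized paths.

We use Forney's theorem on minimal bases [13]. The polynomial vectors orthogonal to $p'(x)$ have an $\mathbb R[x]$-basis $b_1,\dots,b_{n-1}$ that is linearly independent at every $x$ and has linearly independent leading coefficient vectors. The degrees $d_1\le\dots\le d_{n-1}$ depend only on $p$, and their sum is $m-1$.

**Theorem 3.** *For such a path and $n\ge3$, the largest exponent of a description is*
$$\beta_*=\frac1m\Big(1+2\Big\lfloor\frac{d_1+d_2}2\Big\rfloor\Big).$$
*If $n\ge4$ and $\mathcal P$ is not a straight line, then $\beta_*<1$, so exponential convergence occurs only from a null set.*

**Proof.** For any description, $N(p(x))=(b_1,\dots,b_{n-1})\,G(x)$, where $G$ is a polynomial matrix with nonzero determinant. The leading vectors of the $b_i$ are independent. So for large $x$, the singular values of $N$ are comparable to those of $\operatorname{diag}(x^{d_i})\,G$.

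Rows $3,\dots,n-1$ of $G$ have a minor of size $n-3$ that is a nonzero polynomial. Hence the product $\Pi$ of the $n-3$ largest singular values of $N$ satisfies
$$\Pi\ge C^{-1}x^{d_3+\dots+d_{n-1}}=C^{-1}x^{m-1-d_1-d_2},$$
with $\Pi=1$ when $n=3$. Since $\|\tau\|$ is the product of all the singular values, $\lambda\le C/\Pi$. Thus $m\beta\le1+d_1+d_2$. As $m\beta$ is odd, $\beta\le\beta_*$.

For equality, take $\phi_i(\xi)=b_i(x)^\top(\xi-p(x))$, where $x$ is the first entry of $\xi$. At a common zero, $\xi-p(x)$ is parallel to $p'(x)$ and has first entry zero, so it vanishes. On $\mathcal P$ we have $\nabla\phi_i=b_i$.

Multiply $\phi_1$ by $(1+x^2)^j$, where $j=\lfloor(d_2-d_1)/2\rfloor$. Then $\sigma\asymp x^{d_1+2j}$ and $\|\tau\|\asymp x^{m-1+2j}$. This gives $m\beta=1+2d_1+2j=m\beta_*$.

Finally, if $n\ge4$ and $m>1$, then $d_{n-1}\ge1$. So $d_1+d_2\le m-2$ and $\beta_*<1$. ∎

## 6 Examples

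The decay laws below hold for almost every initial point in a neighborhood of the path.

**Parabola.** For $e=(y-x^2,\;z)$ we have $\lambda\sim k_2/(2|x|)$, so $\log\delta\sim-k_2\sqrt t$. Since $m=2$, every description has either $\beta=1/2$ or $\beta<0$. The unnormalized field for this $e$ does converge exponentially, but its speed along the path is unbounded.

**Twisted cubic.** Let $k_1=k_2=k$. The usual description $(y-x^2,\;z-x^3)$ has $\lambda\sim k/(3x^2)$, so $\log\delta\sim-kt^{1/3}$. Now take
$$\phi_1=3(y-x^2),\qquad\phi_2=2(2z-3xy+x^3).$$
The gradients on the path are $(-6x,3,0)$ and $(0,-6x,4)$. Hence $A\to kI$ and $\log\delta\sim-kt$, which is optimal.

**Straight line.** The description $(y,\;(1+x^2)z)$ has $\beta=-1$. It satisfies Assumptions 1–3 and has no singular points. In the invariant plane $z=0$, orbits obey $dy/dx=-k_1y/(1+x^2)$, so those with $y\ne0$ do not converge to the path. Normalization therefore cannot replace the bound on $\|\tau\|$ in [1, Proposition 2].

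**Moment curve.** For $p(x)=(x,x^2,\dots,x^n)$, a minimal basis has $(i+1)x$ and $-i$ in positions $i$ and $i+1$ of $b_i$, and zeros elsewhere. All $d_i$ equal $1$, so $\beta_*=3/n$.

## 7 Conclusion

For polynomial descriptions and constant gains, we have determined the decay laws of almost all rapid trajectories of the normalized 3D guiding vector field along an unbounded path. The exponential convergence of [1] can be attained on every path of odd degree that has a description, and on none of even degree.

The obstruction depends on the polynomial form of the surfaces. For the parabola, dividing $y-x^2$ by $\sqrt{1+4x^2}$ gives $A=K$, so the parity rule fails for general smooth surfaces. Our lower bounds are asymptotic, and we have not bounded the degrees of the polynomials in Theorem 2.

## Appendix

The next lemma is a version of the classical removal of minima from a Morse function [14, §8]. We include a proof because the change must have compact support.

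**Lemma 4.** *Let $f$ be smooth and unbounded below on a connected open subset of $\mathbb R^3$, with compact critical set. Then $f$ can be changed smoothly on a compact set so that it has finitely many critical points, all nondegenerate and none a local minimum.*

**Proof.** A small compactly supported perturbation makes the critical points nondegenerate, and hence finite in number. It suffices to remove one local minimum $p$ without creating another.

Choose $p'$ with $f(p')<f(p)$. Embed a closed cylinder $Z$ with coordinates $(s,y)$, $|s|\le1$, $\|y\|\le1$, so that $p=(0,0)$ and $p'=(1,0)$. Let $g=\theta(s)+M\|y\|^2$, where
$$\theta'<0,\qquad\theta(-1)>f(-1,0),\qquad f(p')<\theta(1)<\theta(0)<f(p).$$
Then $g$ has no critical points, $g(p)<f(p)$, and $g>f$ on $\partial Z$ for large $M$. By Sard's theorem, adding a small constant to $g$ makes $\nabla f$ and $\nabla(f-g)$ nonzero on $\{f=g\}$.

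Let $\vartheta$ be smooth, with $\vartheta(s)=|s|$ for $|s|\ge1$ and $\vartheta''>0$ on $(-1,1)$. On $Z$, replace $f$ by
$$F=\tfrac12\big(f+g-\epsilon\,\vartheta((f-g)/\epsilon)\big).$$
Outside the layer $|f-g|<\epsilon$ we have $F=\min\{f,g\}$. For small $\epsilon$, therefore, $F=f$ near $\partial Z$ and $F=g$ near $p$.

In the layer, $\nabla f$, $\nabla g$ and $\nabla(f-g)$ are bounded away from zero. A critical point there satisfies $(1-\vartheta')\nabla f+(1+\vartheta')\nabla g=0$. So $|\vartheta'|$ stays away from $1$, and $\vartheta''$ is bounded below independently of $\epsilon$. The Hessian of $F$ is a bounded matrix minus $\frac{\vartheta''}{2\epsilon}\nabla(f-g)\nabla(f-g)^\top$. For small $\epsilon$ it thus has a negative eigenvalue at every new critical point. A further $C^2$-small perturbation with compact support restores nondegeneracy and creates no minimum. ∎

**Proof of Lemma 3.** *Step 1: a radial estimate.* We find $\mu_0,R_0\ge1$ and $c_1,b>0$ such that
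$$\big\|\nabla\log V+\mu\,\xi/\|\xi\|^2\big\|\ge c_1\langle\xi\rangle^{-b}\qquad(\mu\ge\mu_0,\ \|\xi\|\ge R_0,\ \xi\notin\mathcal P). \tag{6}$$
The argument is a standard use of curve selection, as in [15]. Suppose the vector vanishes at points with $\mu$ and $\|\xi\|$ both arbitrarily large. Then it vanishes along a semialgebraic curve, parametrized by $r=\|\xi\|$, on which $\mu\to\infty$. Along this curve $r\,d(\log V)/dr=-\mu\to-\infty$, contradicting (F2). So the vector is nonzero for suitable $\mu_0,R_0$.

Its least norm over $\mu\ge\mu_0$ is continuous, semialgebraic and positive. Thus (F1) gives (6) outside $\mathcal U$.

Inside $\mathcal U$, the gradient $\nabla V$ is orthogonal to $\tau(\xi)$, which is within an angle $\pi/6$ of $\tau(p)$ by Lemma 2(a). For large $R_0$, $\tau(p)$ is within $\pi/6$ of the line $\mathbb R\xi$. The left side of (6) is therefore at least $\frac12\|\nabla\log V\|\ge2$. This proves (6). By (F1), we may also assume that $V\ge c_1\langle\xi\rangle^{-b}$ outside $\mathcal U$.

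*Step 2: removing minima.* Choose an integer $l\ge\max\{\mu_0,b\}$, and put $f=\log(\langle\xi\rangle^{4l}V)$ on the connected set $\mathbb R^3\setminus\mathcal P$. By (6),
$$\|\nabla f+\mu\xi\|\ge c_1\langle\xi\rangle^{-b}\qquad(\mu\ge0,\ \|\xi\|\ge R_0). \tag{7}$$
Near each compact part of $\mathcal P$ we have $f\to-\infty$ and $\|\nabla f\|\to\infty$. So $f$ is unbounded below and has compact critical set. Lemma 4 gives a smooth $\psi$, compactly supported off $\mathcal P$, such that $f+2\psi$ has finitely many critical points, all nondegenerate and none a minimum.

*Step 3: polynomial approximation.* Choose $R>2R_0$ such that $\psi$ is supported in $\|\xi\|<R/2$. Let $h_0$ be a polynomial that is positive everywhere and $C^2$-close to $\exp\psi$ on $\|\xi\|\le2R$. One obtains it by squaring an approximation of $\exp(\psi/2)$ and adding a small constant. For a large integer $j$, put
$$h=h_0+(\|\xi\|/R)^{2j},\qquad w=\langle\xi\rangle^{2l}h .$$
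Then $\log V_w=f+2\log h$, and (a) holds once $2j>\deg h_0$.

On $\|\xi\|\le R/2$, the function $\log h$ can be made arbitrarily $C^2$-close to $\psi$. The gradient of $f+2\psi$ is bounded away from zero there, except near its critical points. So $\log V_w$ has the same number of critical points in this ball, all nondegenerate and with the same indices.

On $\|\xi\|\ge R/2$ we have $\nabla\log V_w=\nabla f+\mu\xi+2\nabla h_0/h$ for some $\mu=\mu(\xi)\ge0$. We can arrange that
$$2\|\nabla h_0\|/h\le\tfrac12c_1\langle\xi\rangle^{-b}.$$
For $\|\xi\|\le2R$ this holds by choosing $h_0$ sufficiently $C^1$-close to $\exp\psi=1$. For $\|\xi\|\ge2R$ it then holds by choosing $j$ large.

By (7), $\|\nabla\log V_w\|\ge\frac12c_1\langle\xi\rangle^{-b}$ on $\|\xi\|\ge R/2$, which completes (c). Finally, outside $\mathcal U$ and for $\|\xi\|\ge R$,
$$V_w\ge c_1\langle\xi\rangle^{4l-b},\qquad\|\nabla V_w\|\ge\tfrac12c_1^2\langle\xi\rangle^{4l-2b},$$
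which proves (b). ∎
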